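# Lossless Pruning of Weisfeiler-Leman Features with Fallback: Tight Bounds in Terms of Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models over Weisfeiler-Leman features provide strong search guidance for planning, but their features multiply as more states are collected. Sound pruning, as currently defined, cannot discard a feature on which another depends. We remove this obstacle with one change: a node whose new colour is pruned keeps its previous colour. Consider $L$ iterations on any number of training graphs with at most $n$ nodes each, and let $r$ be the rank of the feature matrix. We prove that greedy deletion, in any order within each iteration, runs in polynomial time and preserves every linear model on the training set. For fixed $L$, it keeps $O(r\log^{L-1}(rn))$ refined colours. On Instance Learning Graphs of bounded arity, the exponent drops to $\lfloor (L-1)/2\rfloor$. For $L\ge3$ and $2\le r\le n^{1/3}$, both bounds are optimal in the worst case. In contrast, pruning that respects dependencies can require $n^{1-\varepsilon}$ colours for just two graphs. We also obtain a randomised feature reduction that needs no lookahead, and a basis of short description logic features with number restrictions.

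## 1 Introduction

Weisfeiler-Leman Features (WLFs) count the node colours produced by colour refinement on a graph representation of a state [13, 6]. Hao, Chen, Trevizan and Thiébaux [11] recently showed how to extract much more ranking data from A$^\star$ search trees, and found that the resulting number of features strains training. They responded with *sound* pruning, which removes a feature only if it duplicates another one and nothing depends on it. They proved that optimal sound pruning of dependent features is NP-complete, and argued that it cannot be carried out iteratively.

This leaves a basic question open: how many WLFs must be computed in order to lose nothing? For linear models, the rank $r$ of the training matrix is a lower bound. Choosing $r$ independent columns does not attain it, because a colour cannot be recognised without the colours of all its neighbours. A single useful feature may bring thousands of useless ones with it.

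We show that almost all of these dependencies can be dropped. When the new colour of a node has been pruned, we let the node *fall back* to its previous colour, and its neighbours continue with this coarser information. For fixed $L$ and graphs with at most $n$ nodes, we determine the worst-case number of refined colours needed to preserve all linear models on the training set.

| | General graphs, $L\ge2$ | Instance Learning Graphs of bounded arity, $L\ge3$ |
|---|---|---|
| Respecting dependencies, $r=2$ | at least $n^{1-\varepsilon}$ | at least $n^{1-\varepsilon}$ |
| With fallback, $2\le r\le n^{1/3}$ | $\Theta(r\log^{L-1}n)$ | $\Theta(r\log^{\lfloor (L-1)/2\rfloor}n)$ |

The upper bounds hold for every $r$ once $\log n$ is replaced by $\log(rn)$. They depend on the number of training states only through $r$. For the two configurations used in [11], they give $O(r)$ colours with two iterations and $O(r\log(rn))$ with four. No combinatorial optimisation is required, because at each iteration *every* inclusion-minimal choice of colours is this small.

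Section 2 fixes notation. Section 3 introduces fallback and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 draws consequences for iterative feature reduction and for logical features. Sections 6 and 7 discuss earlier work and open questions.

## 2 Background

We write $[\![k]\!]=\{1,\dots,k\}$ and take logarithms to base 2.

### *2.1 WL Features for Planning*

Our graphs are non-empty, with node features $F(v)\in\Sigma_V$ and edge labels in $\Sigma_E$. The set of neighbours of $v$ along edges with label $\iota$ is $N_\iota(v)$.

The *Instance Learning Graph* (ILG) of a planning state [6] has a node for each object and for each atom in the state or the goal. All objects share one node feature. The feature of an atom records its predicate and its goal status. An edge labelled $i$ joins an atom to its $i$-th argument.

A *colouring* $\chi$ partitions the nodes into named classes. It *refines* $\psi$ if each class of $\chi$ lies within a class of $\psi$. One WL iteration assigns to each node its *signature*

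$$R(\chi)(v)=\big(\chi(v),\ \{\!\{(\chi(u),\iota)\mid \iota\in\Sigma_E,\ u\in N_\iota(v)\}\!\}\big).$$

Signatures from different iterations count as different colours. The WL colourings are $\chi^l=R^l(F)$, and the WLFs count the nodes of each colour of $\chi^0,\dots,\chi^L$.

Given training graphs, let $M(\chi)$ be the matrix of colour counts, with one row per graph, and let $\mathrm{rk}(\chi)$ be its rank. We use two monotonicity facts throughout. If $\chi$ refines $\psi$, then $R(\chi)$ refines $R(\psi)$, and each column of $M(\psi)$ is a sum of columns of $M(\chi)$. In particular, the WLFs span a space of dimension

$$r=\mathrm{rk}(\chi^L).$$

### *2.2 Redundant and Dependent Features*

A WL colour *depends* on the colours occurring in its signature. A set of WLFs is *closed* if it contains all colours on which its members depend. The sound pruning of [11] returns a closed set with at least one representative of each group of identical columns. Such a set has rank $r$.

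## 3 Lossless Pruning with Fallback

**Definition 3.1** (Selection)**.** A *selection* consists of sets $U_1,\dots,U_L$ of signatures. On any graph, it defines $c^0=F$ and

$$c^l(v)=\begin{cases}R(c^{l-1})(v)&\text{if this signature is in }U_l,\\ c^{l-1}(v)&\text{otherwise.}\end{cases}$$

Its *size* is $\sum_l|U_l|$, and its features are the colour counts of $c^L$. It is *lossless* if $\mathrm{rk}(c^L)=r$.

The size includes every refined colour needed for evaluation, so there are no hidden dependencies. By induction, $\chi^l$ refines $c^l$, and $c^l$ refines $c^{l-1}$. The next proposition shows that losslessness generalises soundness and that $r$ is the right benchmark.

**Proposition 3.2.**

1. *For every linear model over the WLFs, a lossless selection has a linear model with the same value on every training graph. The two also agree on every graph whose full $\chi^L$-histogram is a linear combination of training histograms.*
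2. *Every closed set of WLFs of rank $r$ gives a lossless selection of no greater size.*
3. *A lossless selection has size at least $r-|\Sigma_V|$. Any set of features whose linear models realise all the training-state rankings of linear WLF models has at least $r-1$ members.*

*Proof.* (1) The column space of $M(c^L)$ lies in that of $M(\chi^L)$ and has the same dimension. Both models are linear functions of the $\chi^L$-histogram, so their agreement extends to the span.

(2) Let $U_l$ be the members from iteration $l$. By closure and induction, each $x\in U_l$ colours the same nodes under $c^l$ as under $\chi^l$. These nodes form a union of classes of $c^L$, as do the nodes with any given initial feature.

(3) The colouring $c^L$ uses at most $|\Sigma_V|+\sum_l|U_l|$ colours. For the second claim, take $r$ states with independent rows, which WLF models can order arbitrarily. With at most $r-2$ features, Radon's theorem splits these states into two groups with intersecting convex hulls. No linear model then ranks one group strictly before the other. □

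We can discard most states before selecting features. Choose $r$ training graphs whose rows in $M(\chi^L)$ are independent, and call them a *basis*. A selection with rank $r$ on the basis is lossless on the whole training set. From now on, upper-bound proofs work on the disjoint union $V$ of the basis graphs. The empty selection suffices if $r=1$, so we assume $r\ge2$ and put

$$\Lambda=\lfloor\log(rn)\rfloor\ge\lfloor\log|V|\rfloor.$$

### *3.1 Few Colours Suffice*

A *weighting* is a map $\mu:V\to\mathbb Q$. A colouring *detects* $\mu$ if one of its classes has non-zero total weight. Refining a colouring preserves detection. By the definition of a signature,

$$R(\psi)\text{ separates }u,v\iff\psi\text{ detects }\mathbf 1_u-\mathbf 1_v\text{ or some }\mathbf 1_{N_\iota(u)}-\mathbf 1_{N_\iota(v)}.\tag{1}$$

Let $\beta$ be a colouring. A family of *candidates* for $\beta$ is a family $\mathcal U$ of disjoint node sets, each lying within one class of $\beta$. For $U\subseteq\mathcal U$, the colouring $\beta[U]$ gives each member of $U$ a new colour and agrees with $\beta$ elsewhere. Enlarging $U$ refines $\beta[U]$.

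**Lemma 3.3.** *If $R^j(\beta[\mathcal U])$ detects $\mu$, then so does $R^j(\beta[U])$ for some $U\subseteq\mathcal U$ with $|U|\le\Lambda^j$.*

*Proof.* We use induction on $j$, for all weightings at once.

Let $j=0$. If some candidate has non-zero weight, select it. Otherwise, removing the candidates from a class of $\beta$ does not change its weight, so $\beta$ itself detects $\mu$.

Let $j\ge1$ and $\chi=R^j(\beta[\mathcal U])$. By (1) and the induction hypothesis:

$(*)$ Any two nodes separated by $\chi$ are separated by $R^j(\beta[U'])$ for some $U'\subseteq\mathcal U$ with $|U'|\le\Lambda^{j-1}$.

Call a class of $\chi$ *charged* if its weight under $\mu$ is non-zero. We maintain a family $U$ and a set $X$ that is a union of classes of $R^j(\beta[U])$ and contains a charged class. Initially $U=\emptyset$ and $X=V$.

Suppose $X$ contains two charged classes. Pick a node from each, and add to $U$ the candidates that $(*)$ provides for this pair. The set $X$ is still a union of classes of $R^j(\beta[U])$, and at least two of these now contain charged classes. Replace $X$ by one that contains the smallest positive number of them. This at least halves the number of charged classes in $X$.

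After at most $\Lambda$ steps, $X$ contains exactly one charged class. Since $X$ is a union of classes of $\chi$, its weight is non-zero. Hence $R^j(\beta[U])$ detects $\mu$, and $|U|\le\Lambda\cdot\Lambda^{j-1}$. □

The saving comes from being free to choose which charged class to isolate. Isolating a prescribed class, as a closed set must do, can be far more expensive.

For given $\beta$ and $j$, call $U$ *good* if $\mathrm{rk}(R^j(\beta[U]))=r$. Supersets of good families are good.

**Lemma 3.4.** *Every good family has a good subfamily of size at most $(r-1)\Lambda^j$. In particular, every inclusion-minimal good family obeys this bound.*

*Proof.* Let $\mathcal U$ be good. For $y\in\mathbb Q^r$, let $\mu_y$ give weight $y_i$ to every node of the $i$-th basis graph. A colouring $\psi$ detects $\mu_y$ exactly when $y^\top M(\psi)\ne0$.

Start with $U=\emptyset$, which gives rank at least 1. If $U$ is not good, choose $y\ne0$ in the left kernel of $M(R^j(\beta[U]))$. As $\mathcal U$ is good, $R^j(\beta[\mathcal U])$ detects $\mu_y$. Add to $U$ the at most $\Lambda^j$ candidates provided by Lemma 3.3. The new left kernel lies within the old one and excludes $y$. Thus the rank increases, which can happen at most $r-1$ times. □

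This justifies the following procedure, in which a signature is identified with the set of nodes carrying it.

**Algorithm 1:** Greedy pruning with fallback

1. Restrict the training set to a basis, and set $c^0\leftarrow F$.
2. For $l=1,\dots,L$:
   - Let $U_l$ be the set of all signatures of $R(c^{l-1})$.
   - For each $x\in U_l$, in any order, delete $x$ if $\mathrm{rk}\big(R^{L-l}(c^{l-1}[U_l\setminus\{x\}])\big)=r$.
   - Set $c^l\leftarrow c^{l-1}[U_l]$.
3. Return $U_1,\dots,U_L$.

**Theorem 3.5.** *Algorithm 1 runs in time polynomial in $L$ and the size of the training set. For every deletion order, it returns a lossless selection of size at most*

$$(r-1)(1+\Lambda+\dots+\Lambda^{L-1}).$$

*Proof.* We maintain $\mathrm{rk}(R^{L-l}(c^l))=r$, which holds for $l=0$. At the start of iteration $l$ we have $c^{l-1}[U_l]=R(c^{l-1})$, so $U_l$ is good for $\beta=c^{l-1}$ and $j=L-l$. Deletions preserve goodness. A signature that cannot be deleted when it is examined cannot be deleted from any smaller family either. The final $U_l$ is therefore inclusion-minimal, and Lemma 3.4 gives $|U_l|\le(r-1)\Lambda^{L-l}$. For $l=L$, the invariant is losslessness.

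The basis is found by Gaussian elimination. There are at most $Lrn$ deletion tests. Each takes at most $L$ WL iterations and one rank computation on an integer matrix with $r$ rows and at most $rn$ columns. □

Since the order is free, rare colours can be tried first. This gives a lossless counterpart of the frequency pruning in [11].

### *3.2 Instance Learning Graphs*

On ILGs, information alternates between objects and atoms, and only the steps into objects cost a factor $\Lambda$. Call the objects *active* at odd iterations and the atoms active at even ones. Let $R_l$ apply $R$ to the nodes active at iteration $l$ and leave all other colours unchanged.

The colourings $\chi^l$ and $R_l(\chi^{l-1})$ have the same classes. For $l=1$, this holds because the feature of an atom determines its signature. For $l\ge2$, the $\chi^{l-1}$-colour of an inactive node records the $\chi^{l-2}$-colours of its neighbours. These neighbours were inactive at iteration $l-1$, so by induction their classes did not split. Hence the class of the node does not split at iteration $l$.

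The *alternating version* of Algorithm 1 starts $U_l$ with the signatures of active nodes only, and uses $R_L\cdots R_{l+1}$ in place of $R^{L-l}$.

**Theorem 3.6.** *On ILGs with predicates of arity at most $a\ge1$, the alternating version runs in polynomial time and returns a lossless selection of size at most $aL(r-1)\Lambda^{\lfloor (L-1)/2\rfloor}$.*

*Proof.* Fix $l$, let $\beta=c^{l-1}$, and let $\mathcal U$ be any family of candidates consisting of active nodes. For $i\ge l$, put $\psi_i[U]=R_i\cdots R_{l+1}(\beta[U])$, and let $e(i)$ count the odd numbers in $\{l+1,\dots,i\}$. We prove by induction on $i$:

- (D) A weighting detected by $\psi_i[\mathcal U]$ is detected by some $\psi_i[U]$ with $|U|\le a\Lambda^{e(i)}$.
- (S) If $e(i)\ge1$, two nodes separated by $\psi_i[\mathcal U]$ are separated by some $\psi_i[U]$ with $|U|\le a\Lambda^{e(i)-1}$.

For $i=l$, (D) is the base case of Lemma 3.3. The only other case with $e(i)=0$ is that $i=l+1$ is even. A class of objects with non-zero weight is then already a class of $\psi_l[\mathcal U]$, and the previous case applies.

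Consider instead a class of atoms with non-zero weight. It is specified by a $\beta$-colour and by one class of $\beta[\mathcal U]$ for each argument, so its indicator is a product of indicators. Each argument class is either a candidate, or a class of $\beta$ minus its candidates. Expand the product accordingly. Some term has non-zero weight. That term mentions a family $U$ of at most $a$ candidates, and up to sign it is the indicator of a union of classes of $\psi_i[U]$. This proves (D).

Now let $e(i)\ge1$. If $i$ is odd, then $e(i-1)=e(i)-1$, and (S) follows from (1) and from (D) at $i-1$. If $i$ is even, then $e(i-1)=e(i)$. Two nodes separated at $i$ either were separated at $i-1$, or are atoms of the same predicate with a pair of corresponding arguments separated at $i-1$. In both cases (S) at $i-1$ applies. The halving argument of Lemma 3.3, with (S) in place of $(*)$, now gives (D).

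Finally, $e(L)\le\lfloor (L-1)/2\rfloor$. The proofs of Lemma 3.4 and Theorem 3.5 go through with (D) in place of Lemma 3.3. □

We close this section with an example.

**Example 3.7.** Call each $\tau\in[\![q]\!]^d$ a *type*. A *spoke* of type $\tau$ is a node with $\tau_i$ pendant neighbours along label $i$, for each $i\in[\![d]\!]$. The graph $G$ has two *hubs*, each joined along label 0 to its own spoke of every type. All nodes have the same feature.

For types $x\ne y$, obtain $G_{xy}$ by exchanging two spokes, so that one hub has both $x$-spokes and the other has both $y$-spokes. The two graphs are first distinguished at iteration 2, by hub colours that mention at least $q^d-1$ types. With fallback, two colours suffice. The set $U_1$ holds the signature of an $x$-spoke, and $U_2$ holds that of a hub with two such neighbours and $q^d-2$ unrefined ones.

## 4 Limits of Pruning

We first show that both fallback and the lookahead in Algorithm 1 are needed. We then show that the logarithmic factors cannot be reduced.

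### *4.1 Pruning without Fallback or Lookahead*

Let $l_0=2$ for general graphs and $l_0=3$ for ILGs with binary predicates.

**Proposition 4.1.** *For every $\varepsilon>0$ there is a fixed alphabet for which the following holds for all large $n$.*

1. *For $L\ge l_0$, some training set of two graphs with at most $n$ nodes has $r=2$, and every closed set of WLFs of rank 2 has at least $n^{1-\varepsilon}$ members.*
2. *Let $L=l_0$. Suppose a deterministic rule chooses $U_1$ from the WLF counts of iterations 0 and 1, and its choice always extends to a lossless selection. Then $|U_1|\ge n^{1-\varepsilon}$ on some such training set.*

*Proof.* Use $G$ and $G_{xy}$ from Example 3.7. For ILGs, treat their nodes as objects and their edges as binary atoms. The graphs have $O(q^{d+1})$ nodes, so we can arrange $q^d-1\ge n^{1-\varepsilon}$ by fixing $d>1/\varepsilon$. Identify their node sets in the natural way. Before iteration $l_0$, all four hubs have the same colour. At iteration $l_0$ they see the types of their spokes, so $r=2$.

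(1) Let $\delta(z)$ be the distance from $z$ to the nearest hub, which is the same in both graphs. Every non-hub has the same neighbours in both graphs, up to exchanging hubs. By induction, $z$ therefore has the same colour in both graphs at every iteration $l<l_0+\delta(z)$. At all later iterations, its colour equals or transitively depends on the colour of a hub at iteration $l_0$. Thus a closed set that distinguishes the graphs contains such a hub colour, and with it the colours of at least $q^d-1$ types.

(2) The counts available to the rule do not depend on $x$ and $y$. If it omits the signatures of two types, take these as $x$ and $y$. Their spokes then have the same $c^1$-colour, so all four hubs have equal signatures up to and including iteration $l_0$. Every node consequently has the same $c^L$-colour in both graphs, and the selection is not lossless. □

### *4.2 Matching Lower Bounds*

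We use the parity construction of Cai, Fürer and Immerman [4], in its compact form [10], over a tree.

Let $B$ be a rooted tree with all leaves at depth $D\ge1$. Give the internal nodes $v$ distinct integers $\mathrm{id}(v)\ge2$. Give each leaf $\lambda$ two integer *pins* $p(\lambda,0),p(\lambda,1)\ge2$, such that all pins under a common parent are distinct. Write $\mathrm{par}(\alpha)$ for the parity of a bit vector $\alpha$.

For $b\in\{0,1\}$, the graph $X(B,b)$ has one node feature and is built as follows.

- Its *core nodes* are the pairs $(v,\alpha)$ with $v\in B$. If $v$ is a leaf, $\alpha$ is a single bit. Otherwise $\alpha$ has one bit $\alpha_u$ for each child $u$. At the root, we include only the vectors with $\mathrm{par}(\alpha)=b$.
- If $u$ is a child of $v$, a *link* edge joins $(v,\alpha)$ and $(u,\alpha')$ whenever $\alpha_u=\mathrm{par}(\alpha')$.
- An internal core node $(v,\alpha)$ has $\mathrm{id}(v)$ pendant neighbours along *id* edges. A leaf core node $(\lambda,\alpha)$ has $p(\lambda,\alpha)$ pendant neighbours along *pin* edges.

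The *ILG version* treats these nodes as objects and the edges as atoms of three binary predicates, directed from parent to child and from core node to pendant.

**Lemma 4.2.** *If $v$ has height $h\ge1$, the WL colour of $(v,\alpha)$ at iteration $h+1$ identifies it as a core node and determines $v$ and $\alpha$. In the ILG version, the same holds at iteration $2h+1$.*

*Proof.* Iteration 1 identifies the core nodes and reveals their ids or pins. Information then crosses a link edge in one iteration, or in two in the ILG version. For $h=1$, the pins of the adjacent leaf nodes determine $\alpha$. For $h>1$ and each child $u$, the node has a neighbour $(u,\alpha')$. By induction, its colour determines $u$ and $\mathrm{par}(\alpha')=\alpha_u$. □

For a leaf $\lambda$, define $\varphi_\lambda$ by flipping the bit at $\lambda$ and, at each proper ancestor, the bit of the child leading to $\lambda$. Pendants follow their core nodes. This map preserves link edges and changes the parity at the root. It is therefore an isomorphism from $X(B,0)$ to $X(B,1)$ once the pendants at $\lambda$ are removed from both. In the ILG version, we remove their atoms as well.

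A *recolouring scheme* sets $c^0=F$ and $c^t=\rho_t\circ R(c^{t-1})$ for arbitrary maps $\rho_t$. Selections are a special case.

**Lemma 4.3.** *Run a recolouring scheme on $X(B,0)$ and $X(B,1)$, in either version. Suppose the four core nodes at $\lambda$ in these two graphs share a colour at each iteration $t\le\tau$. Let $z$ be in the domain of $\varphi_\lambda$, at distance $\delta$ from the core nodes at $\lambda$. Then $c^t(z)=c^t(\varphi_\lambda z)$ for all $t\le\tau+\delta$. If $\tau\ge L$, the two graphs have equal $c^L$-histograms.*

*Proof.* We use induction on $t$. The case $t=0$ is immediate, and the case $\delta=0$ is the hypothesis. If $\delta\ge1$, then $\varphi_\lambda$ maps the entire labelled neighbourhood of $z$ onto that of $\varphi_\lambda z$. All neighbours are at distance at least $\delta-1$, so the two signatures agree.

For the last claim, both graphs have $p(\lambda,0)+p(\lambda,1)$ removed pendants. These are all attached to nodes with the same colour history, so they and their atoms contribute equal counts. □

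**Theorem 4.4.** *Let $S(L,r,n)$ be the maximum size of a smallest lossless selection, over training sets of rank $r$ whose graphs have at most $n$ nodes. Fix $L$, let $n\to\infty$, and let $2\le r\le n^{1/3}$.*

1. *For $L\ge2$, we have $S(L,r,n)=\Theta(r\log^{L-1}n)$. If $r=n^{o(1)}$, then*
$$S(L,r,n)=(1+o(1))\,(r-1)\log^{L-1}n.$$
2. *For $L\ge3$ and ILGs of fixed maximum arity $a\ge2$, the corresponding quantity is $\Theta(r\log^{\lfloor (L-1)/2\rfloor}n)$.*

*The lower bounds use only three edge labels or three binary predicates.*

*Proof.* The upper bounds are Theorems 3.5 and 3.6. Put $D=L-1$ in case (1), and $D=\lfloor (L-1)/2\rfloor$ in case (2). Let $B_1,\dots,B_{r-1}$ be complete $k$-ary trees of depth $D$. Across all trees, choose pairwise distinct ids and pairwise distinct pins, each at most $2rk^D$.

Let $H_0$ be the disjoint union of the graphs $X(B_i,0)$. For $i\in[\![r-1]\!]$, obtain $H_i$ from $H_0$ by replacing $X(B_i,0)$ with $X(B_i,1)$. By Lemma 4.2, the $\chi^L$-colour of an odd root node of $B_i$ occurs in $H_i$ only. Hence $H_0,\dots,H_{r-1}$ have rank $r$.

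A lossless selection distinguishes $H_0$ from $H_i$, and therefore $X(B_i,0)$ from $X(B_i,1)$. Let $\lambda$ be a leaf of $B_i$. Suppose no selected signature shows exactly $p(\lambda,0)$ or $p(\lambda,1)$ pin edges, or adjacent pin atoms in the ILG version. Then the core nodes at $\lambda$ keep their initial colour throughout, and Lemma 4.3 gives equal histograms, a contradiction. Since all pins are distinct, the selection has size at least $(r-1)k^D$.

Each $H_i$ has $O(r^22^kk^{2D})$ nodes, or $O(r^24^kk^{2D})$ in the ILG version. For large $n$, this is at most $n$ if we take

$$k=\lfloor\log(n/r^2)-(2D+1)\log\log n\rfloor,$$

or half of this, rounded down, for ILGs. In both cases $k=\Theta(\log n)$. In case (1) with $r=n^{o(1)}$, both $k$ and $\Lambda$ are $(1+o(1))\log n$. □

## 5 Consequences

**Can features be reduced without lookahead?** Proposition 4.1 supports the argument of [11] that colours cannot be safely deleted on the evidence of the features generated so far. They can, however, be safely *merged*, even at random and with far fewer buckets than colours.

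**Theorem 5.1.** *Let $\rho_1,\dots,\rho_L$ be independent, uniformly random functions from signatures to $[\![K]\!]$, and put $T=(r-1)\Lambda^{L-1}$. The resulting recolouring scheme satisfies $\mathrm{rk}(c^L)=r$ with probability at least $1-LT^2/K$. In that event, its at most $K$ final colour counts span all WLFs on the training set.*

*Proof.* Condition on $\rho_1,\dots,\rho_{l-1}$, and suppose that $\mathrm{rk}(R^{L-l+1}(c^{l-1}))=r$. Call a colouring $\psi$ *safe* if $\mathrm{rk}(R^{L-l}(\psi))=r$. Thus $R(c^{l-1})$ is safe. Let $\beta$ be the constant colouring. By Lemma 3.4, $\beta[U]$ is safe for some set $U$ of at most $T$ signatures.

Reveal the values of $\rho_l$ one at a time. Let the current colouring $\psi$ use buckets for the revealed signatures and retain the other signatures. First reveal all signatures outside $U$. Whatever their values, $\psi$ refines $\beta[U]$ and is safe.

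Now suppose that $\psi$ is safe and $x\in U$ is next. Let $\mathcal U'$ consist of all classes of $\psi$ except $x$. Then $\beta[\mathcal U']$ has the same classes as $\psi$. By Lemma 3.4, $\beta[U']$ is safe for some $U'\subseteq\mathcal U'$ with $|U'|\le T$. We fix $U'$ before revealing $\rho_l(x)$. Unless $\rho_l(x)$ is the bucket of a member of $U'$, the new colouring still refines $\beta[U']$. This step therefore destroys safety with probability at most $T/K$.

There are at most $T$ such steps in each of the $L$ iterations, and a union bound gives the probability. The spanning claim follows because $\chi^L$ refines $c^L$. □

Any upper bound on $r$ can be used to choose $K$. For two graphs and fixed $L$, a palette of $O(\log^{2L-2}n)$ colours succeeds with probability $0.99$. The exponent must be linear in $L$, even for schemes tailored to the input.

**Proposition 5.2.** *Fix $L\ge3$. For large $n$, there are two graphs with at most $n$ nodes that WL distinguishes in $L$ iterations, and on which every recolouring scheme that does so uses $\Omega(\log^{(L-2)/2}n)$ colours at iteration 1.*

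*Proof.* Form $B$ from a complete $k$-ary tree of depth $L-2$ by attaching one leaf to each bottom node. Take $Q=\lceil k^{(L-2)/2}\rceil$ pin values, and assign them so that every pair of distinct values occurs at some leaf. The graphs $X(B,0)$ and $X(B,1)$ have $2^kk^{O(L)}$ nodes, so we can take $k=\Theta(\log n)$. Lemma 4.2 distinguishes them at iteration $L$.

The first signature of a leaf core node depends only on its pin. With fewer than $Q$ colours, the two pins of some leaf $\lambda$ therefore receive the same colour. By Lemma 4.3 with $\tau=1$, the map $\varphi_\lambda$ preserves the colours of the root nodes and their pendants through iteration $L$.

Every other node $z$ is at distance at least $L$ from the core nodes at a leaf $\lambda'$ below a different child of the root, and $\varphi_{\lambda'}$ fixes $z$. By Lemma 4.3 with $\tau=0$, the node $z$ has the same colour in both graphs through iteration $L$. All histograms thus agree. □

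**How complex must logical features be to replace WLFs?** Consider description logic concepts built from $\top$ and the node features by negation, conjunction and number restrictions $({=}k\ \iota.C)$. The latter holds at $v$ if exactly $k$ nodes of $N_\iota(v)$ satisfy $C$. The *depth* of a concept is its nesting depth of number restrictions, and its feature counts the nodes satisfying it.

**Theorem 5.3.** *On any training set of rank $r\ge2$, the WLFs have the same span as the features of $r$ concepts, each of depth at most $L$ and with at most $\Lambda^L$ occurrences of atomic concepts.*

*Proof.* A concept of depth at most $j$ defines a union of classes of $\chi^j$. We claim that if $\chi^j$ detects $\mu$, then some such concept with at most $\Lambda^j$ atomic occurrences has non-zero weight. For $j=0$, use a node feature.

For $j\ge1$, equivalence (1) and induction show that any two nodes separated by $\chi^j$ are separated by a concept $C$ or $({=}k\ \iota.C)$ with at most $\Lambda^{j-1}$ atomic occurrences. Repeat the halving argument of Lemma 3.3. At each step, intersect $X$ with such a separating concept or its negation, whichever leaves fewer charged classes. The result is $\top$ or a conjunction of at most $\Lambda$ concepts, which proves the claim.

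Now choose concepts one at a time. While some $y\ne0$ is orthogonal to all chosen columns on the basis, apply the claim to $\mu_y$ with $j=L$. The new column is independent of the earlier ones. After $r$ steps, we have $r$ independent columns in the span of the WLFs. □

The argument is not specific to two variables.

**Corollary 5.4.** *Suppose two relational structures with at most $n$ elements are distinguished by a sentence of first-order logic with counting quantifiers, with $k$ variables and quantifier rank $q$. Then they are distinguished, within the same bounds, by a sentence with at most $\lfloor\log 2n\rfloor^q$ occurrences of atomic formulas.*

*Proof.* We prove this by induction on $q$ for any two assignments to the same variables, each in either structure. If no atomic formula separates them, then some formula $\exists^{\ge t}x\,\theta$ does, with $\theta$ of rank below $q$.

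Extend or update both assignments at $x$ in all possible ways, giving the results weights $+1$ and $-1$ respectively. Group these at most $2n$ assignments by equivalence at rank $q-1$. Some group has non-zero weight. Halving, with the separating formulas given by induction, yields a conjunction $\theta'$ of at most $\lfloor\log 2n\rfloor$ such formulas or their negations that has non-zero weight. We read the empty conjunction as $x=x$. For a suitable $t'$, the formula $\exists^{\ge t'}x\,\theta'$ separates the original assignments. □

## 6 Related Work

The closest work is that of Hao et al. [11], who formalised redundancy and dependency, following the iterative pruning of description logic features by Bonet, Francès and Geffner [3]. Chen [5] evaluates WLF pruning on a large scale. These works do not bound the number of retained features in terms of the rank. Our results are compatible with the NP-completeness theorem of [11], since we change the effect of pruning and do not compute a minimum selection. The gradual WL algorithm of Bause and Kriege [2] also splits colour classes only partially, with the aim of improving graph similarity measures.

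Aamand et al. [1] simulate WL with $O(\log n)$-bit messages and prove a matching lower bound for executing an iteration faithfully. Theorem 5.1 asks only that the graph-level features retain their span, which permits many collisions between nodes. Wißmann, Milius and Schröder [15] construct distinguishing modal formulas whose size as directed acyclic graphs is quasilinear. Fournier and Turán [9] develop a game for lower bounds on formula size in counting logic. Theorem 5.3 and Corollary 5.4 give polylogarithmic upper bounds at fixed depth.

Two ingredients of our proofs are borrowed. The first is the halving argument showing that some member of any family of $s$ vectors is singled out by $\log s$ coordinates. It is standard in work on witness sets and partial identification [12, 14], and we nest it through the WL iterations using signed weights. The second is the parity construction [4, 10]. A polylogarithmic bound whose exponent grows with nesting depth also appears in the work of Dawar, Richerby and Rossman [7], for supports of symmetric sets in choiceless computation. The correspondence between counting neighbours and number restrictions is that of graded modal logic [8].

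## 7 Conclusion and Future Work

Once pruned colours fall back to their predecessors, a fixed number of WL iterations needs only polylogarithmically many colours per dimension of the training data. Greedy deletion achieves this. Within the stated range of ranks, no selection method does asymptotically better in the worst case, either on general graphs or on ILGs.

The guarantee concerns representable models on the training states and their linear span. It does not say that a regularised learner will choose the same model, or that coverage on larger tasks will improve. We have run no experiments, and the practical gain depends on how far $r$ lies below the number of WLFs. Our proofs also use multiset signatures, and we make no claim for the set-based variant in [5]. Finally, the best exponent for merging colours remains open. For two graphs, it lies between $(L-2)/2$, by Proposition 5.2, and $L-1$, by Theorem 3.5.
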